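# Tractability Forces Vetoes: The Limits of Maximum Likelihood Voting in Multi-Issue Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Conitzer, and Lang proposed deriving voting rules for multi-issue domains as maximum likelihood estimators (MLEs) for very weakly decomposable noise models on CP-nets. We prove a computational impossibility theorem for this entire class. Fix $\delta>0$ and let there be $p$ binary issues. Suppose that the MLE satisfies unanimity, and that on separable profiles a fraction of the voters smaller than $p^{\delta-1}$ cannot block an alternative that all the others rank first. Then finding a winner is NP-hard, even for acyclic CP-nets with at most three parents per issue. No symmetry is assumed. The theorem extends to every rule that depends only on local vote counts and satisfies positive involvement.

The exponent is optimal: for the fraction $1/(5p)$ we construct a polynomial-time MLE. We also prove an unconditional version. Denying a veto to a fixed fraction $\varepsilon$ of the voters requires $2^{\Omega(\varepsilon p)}$ bits of communication, which is tight for the wider class of rules up to a factor $O(\log(1/\varepsilon))$ in the exponent.

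Finally, we drop decomposability. Under the Exponential Time Hypothesis, a neutral noise model with a tractable, unanimous MLE must contain interactions among linearly many issues. For an arbitrary neutral model, Pareto efficiency and majority voting on isolated issues already imply NP-hardness.

## 1 Introduction

When a group decides several related questions at once, what a member wants on one question often depends on how the others are answered. CP-nets [6] let voters state such preferences compactly, and a voter with an acyclic CP-net can find her favorite alternative in one pass over the issues. The difficulty lies in combining these reports. If all the CP-nets follow a common order of the issues, the group can vote sequentially [15]. Without a common order, some other principle is needed.

One principle, going back to Condorcet, treats the votes as noisy observations of a correct alternative and selects its maximum likelihood estimate (see [8]). Xia, Conitzer, and Lang [20] brought it to multi-issue domains in search of rules that are natural, computationally feasible, and free of domain restrictions. Their noise models are *very weakly decomposable*: a voter's local preferences are independent given the correct alternative. This leaves exponentially many parameters to choose. They determined the complexity of two choices. One gives an NP-hard rule. The other gives a polynomial-time rule that averages each preference table over all contexts, and so can reject the favorite alternative of a lone voter.

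Later work has also proceeded rule by rule. It covers hypercubewise versions of Copeland, maximin, and Kemeny [7], conditional minisum [4, 2], and Pareto and majority voting over CP-nets [16]. Hardness results of this kind leave open whether a better designed noise model would give a sensible rule that is easy to compute.

In this paper we show that it would not. Unless P = NP, every tractable, unanimous MLE for a very weakly decomposable model allows a $p^{-1+o(1)}$ fraction of the voters to block everyone else, for infinitely many $p$. The veto occurs on profiles in which nobody has any conditional preference. In particular, no such MLE extends issue-by-issue majority voting.

Hardness has been derived from axioms in other settings. Bartholdi, Tovey, and Trick [5] did so for rank aggregation, using axioms that single out the Kemeny rule. For committee elections, Dong [9] did so from Pareto optimality and justified representation. Papasotiropoulos and Schierreich [18] did so from consistency, proportionality, and neutrality, and showed that dropping neutrality restores tractability. Our main theorem allows arbitrary asymmetry among issues and alternatives. Its axioms do not determine the rule, and the only profiles on which they name a winner are separable and nearly unanimous. The proof uses Moulin's device of adding voters who favor the current winner [17] (see also [19, 11]). The new ingredient is a way of recounting conditional votes as unconditional ones.

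After some background, we isolate the two properties of MLEs that the argument needs. We then give the lower bounds on computation and communication, followed by rules showing that these bounds are nearly sharp. Finally, we turn to noise models that are not decomposable. All proofs are in the appendix.

## 2 Technical background

### 2.1 Voting with CP-nets

There are $p\ge2$ binary issues, and the set of alternatives is $\mathcal X=\{-1,1\}^p$. We write $\mathbf 1=(1,\dots,1)$. A *CP-net* is a tuple $\mathcal N=(f_1,\dots,f_p)$ of *tables*. The table $f_i:\mathcal X\to\{-1,1\}$ does not depend on coordinate $i$, and $f_i(z)$ is the preferred value of issue $i$ when the other issues are set as in $z$. The *parents* of $i$ are the issues on which $f_i$ depends. The *in-degree* of $\mathcal N$ is the largest number of parents of an issue. All votes in this paper are *acyclic*, meaning that the parent relation has no cycle. Different voters may have different parent relations.

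We say that $\mathcal N$ *objects to $z$ on issue $i$* if $f_i(z)\ne z_i$. For each set $I$ of issues, there is exactly one alternative to which $\mathcal N$ objects on precisely $I$, and it is found by setting the issues in topological order. For $I=\emptyset$ this is the voter's favorite, $top(\mathcal N)$. A CP-net is *separable* if all its tables are constant, and $\mathcal S_z$ denotes the separable CP-net with top $z$.

A *profile* $P$ is a nonempty multiset of votes, and $P+Q$ denotes multiset union. The *tally* of issue $i$ is the function $F_i^P$ obtained by summing the $i$th tables of all votes in $P$. The number of voters who object to $z$ on issue $i$ is

$$obj_i(P,z)=\tfrac12\left(|P|-z_iF^P_i(z)\right).$$

A *correspondence* $c$ assigns a nonempty set of winners to every profile, for every $p$. It satisfies *unanimity* if $c(P)=\{z\}$ whenever all votes in $P$ have top $z$.

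Profiles are input as lists of votes, with each table written out over its parents. *Finding a winner* means producing any element of $c(P)$. This is NP-hard if any oracle for it allows an NP-complete problem to be solved in polynomial time.

### 2.2 Noise models

A *noise model* gives a distribution $\pi(\cdot|z)$ on CP-nets for each $p$ and each correct alternative $z$. Its estimator is

$$MLE_\pi(P)=\arg\max_{z\in\mathcal X}\prod_{\mathcal N\in P}\pi(\mathcal N|z).$$

A CP-net orients each edge of the hypercube $\mathcal X$ toward the preferred endpoint. The model is *very weakly decomposable* [20] if these orientations are independent given $z$. Their probabilities may depend on the edge and on $z$ in any way. Such a model can generate cyclic CP-nets, but we apply its MLE, and all axioms, to acyclic votes only.

## 3 Local correspondences

We use three axioms.

**Definition 1** *A correspondence $c$ is* local *if $c(P)=c(Q)$ whenever $|P|=|Q|$ and $F_i^P=F_i^Q$ for all $i$.*

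A local correspondence thus sees how many voters take each side in each comparison between neighboring alternatives.

**Definition 2** *A correspondence $c$ satisfies* positive involvement *if, for every profile $P$ and every vote $\mathcal N$ with top $z$,*

- *$z\in c(P)$ implies $z\in c(P+\mathcal N)$, and*
- *$c(P)=\{z\}$ implies $c(P+\mathcal N)=\{z\}$.*

The first clause is the usual axiom [19, 11], and the second is its counterpart for unique winners. They coincide for single-valued rules.

**Definition 3** *Let $0<\varepsilon\le\frac12$. A correspondence $c$ satisfies* $\varepsilon$-no-veto *if $c(P)=\{z\}$ for every alternative $z$ and every separable profile $P$ in which fewer than $\varepsilon|P|$ votes differ from $\mathcal S_z$.*

The axiom weakens as $\varepsilon$ decreases, and we allow $\varepsilon$ to depend on $p$. Any extension of issue-by-issue majority satisfies it with $\varepsilon=\frac12$.

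**Proposition 1** *If $\pi$ is very weakly decomposable and $MLE_\pi$ satisfies unanimity, then $MLE_\pi$ is local and satisfies positive involvement.*

**Example 1** *Let $c$ minimize a cost $\Phi_z(obj_1(P,z),\dots,obj_p(P,z))$ over $z$, where each $\Phi_z$ is nondecreasing. Then $c$ is local. It satisfies positive involvement, because a new vote leaves the cost of its top unchanged and lowers no other cost. Taking the sum gives the threshold-one MLE of [20], which is also conditional minisum [4] on these ballots. Taking the maximum gives hypercubewise maximin [7]. Both satisfy $\frac12$-no-veto.*

## 4 Lower bounds for local correspondences

Example 1 shows that the three axioms are compatible. Our main theorem says that they cannot be met efficiently.

**Theorem 1** *Fix $0<\delta<1$. Let $c$ be a local correspondence that satisfies positive involvement and, for all sufficiently large $p$, $p^{\delta-1}$-no-veto. Then finding a winner under $c$ is NP-hard, even when all votes have in-degree at most three.*

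With Proposition 1, this gives the following.

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\pi$ be very weakly decomposable, and suppose that $MLE_\pi$ satisfies unanimity and that a winner can be found in polynomial time. Then for every $0<\delta<1$ and infinitely many $p$, there is a separable profile in which more than a $1-p^{\delta-1}$ fraction of the voters cast the same vote, yet the top of that vote is not the unique winner.*

For constant $\varepsilon$ we can say more. MIN-UNCUT is the NP-hard problem of 2-coloring the vertices of a multigraph so as to minimize the number of monochromatic edges.

**Theorem 2** *Let $c$ be a local correspondence that satisfies positive involvement and $\varepsilon$-no-veto for a constant $\varepsilon$. With one call to an oracle that finds a winner on profiles of in-degree at most two, MIN-UNCUT can be approximated within a factor $1/\varepsilon$ in polynomial time. If $\varepsilon=\frac12$, it can be solved exactly.*

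Two parents therefore suffice for NP-hardness when $c$ extends issue-by-issue majority. The Unique Games Conjecture implies that every constant-factor approximation of MIN-UNCUT is NP-hard [14], and hence that two parents suffice for every constant $\varepsilon$.

One might hope at least to elicit few preferences, as sequential voting does with one bit per voter and issue. Consider protocols in which each voter knows only her own CP-net, of unrestricted in-degree, and the voters broadcast messages that determine a winner with probability at least $2/3$. The next bound needs no complexity assumption.

**Theorem 3** *Let $c$ be a local correspondence that satisfies positive involvement and $\varepsilon$-no-veto on $p\ge7/\varepsilon$ issues. Every protocol for $c$ with $3(\lfloor6/\varepsilon\rfloor+1)$ voters uses $\Omega(2^{\varepsilon p/7})-O(1/\varepsilon)$ bits in the worst case.*

All three theorems follow from one lemma. Its mechanism is visible on three issues.

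**Example 2** *Let $x=\mathbf 1$ and $y=-\mathbf 1$, and consider the following identity between tables for issue 3:*

$$z_1z_2+\max(z_1,z_2)=1+\min(z_1,z_2).$$

*The first table accepts $x$ and objects to $y$. The second accepts $y$, so a supporter of $y$ could submit it. Together they have the same tally as an unconditional preference for $x_3$ and a table that a supporter of $x$ could submit.*

If this recount can be performed on every issue, then adding supporters of $y$ produces a profile that looks like a landslide for $x$. The obstacle is acyclicity. Every voter must have some unconditional preferences, and we must choose those of the original voters without knowing $x$. We therefore arrange the issues in a long ring, which different voters cut in different places.

**Definition 4** *A* test system *consists of a finite set $W$ and, for each $\alpha\in W$, a list of $M$ functions $\tau_{\alpha,1},\dots,\tau_{\alpha,M}$ from $\{-1,1\}^W$ to $\{-1,1\}$. For a word $v\in\{-1,1\}^W$:*

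- *$v$ is* $A$-stable *if, for every $\alpha$, at most $A$ of the values $\tau_{\alpha,t}(v)$ differ from $v_\alpha$;*
- *$v$ is* $B$-ambiguous *if, for every $\alpha$, each sign occurs at least $B$ times among the values $\tau_{\alpha,t}(v)$.*

Given a test system, $L\ge2$, and $p\ge L|W|$, form $L$ *layers* of issues, indexed modulo $L$. Each layer has one issue labeled by each $\alpha\in W$, and $z^\ell$ denotes the word that $z$ assigns to these issues in layer $\ell$. Any leftover issues join layer 1 with arbitrary labels, but are not part of the word $z^1$. For an issue $i$ with layer $\ell$ and label $\alpha$, let

$$f_{i,t}(z)=\tau_{\alpha,t}(z^{\ell-1}).$$

The *ring profile* has one voter for each layer $r$ and each $t\le M$. Her table is the constant $1$ on the issues of layer $r$, and is $f_{i,t}$ on every other issue $i$. Her vote is acyclic, since it follows the layer order $r,r+1,\dots,r-1$.

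**Lemma 1** *Let $c$ be local and satisfy positive involvement and $\varepsilon$-no-veto. Let $A,B\ge0$ be integers with*

$$A+2M/L<\varepsilon(A+B).\tag{1}$$

*If an $A$-stable word exists, then every winner $y$ of the ring profile has a layer $\ell$ such that $y^\ell$ is not $B$-ambiguous.*

If each test reads at most $k$ coordinates, the proof applies the axioms only to votes of in-degree at most $k+1$. Corollary 1 thus needs unanimity only for in-degree four.

## 5 Tractable local correspondences

The first result of this section shows that the exponent in Theorem 1 is optimal, even among MLEs.

**Theorem 4** *There is a very weakly decomposable noise model whose MLE satisfies unanimity and $\frac1{5p}$-no-veto and is computable in polynomial time.*

Among all local correspondences, the whole trade-off in Theorem 3 is nearly attained.

**Theorem 5** *For every rational $0<\varepsilon\le\frac12$, there is a local correspondence satisfying unanimity, positive involvement, and $\varepsilon$-no-veto whose winners can be found in time $K\cdot\mathrm{poly}(\text{input size})$, and with $K\cdot\mathrm{poly}(|P|,p)$ bits of communication, where*

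$$K=\sum_{s\le2\varepsilon p}\binom ps=2^{O(\varepsilon p\log(1/\varepsilon))}.$$

*Both bounds are polynomial when $\varepsilon=O(1/p)$.*

The in-degree in Theorem 2 is also optimal.

**Theorem 6** *There is a very weakly decomposable noise model whose MLE satisfies unanimity and equals issue-by-issue majority on separable profiles, and for which a winner can be found in polynomial time on profiles of in-degree at most one.*

Neither of the first two axioms can be dropped from Theorem 1. Plurality over the voters' tops is tractable and satisfies positive involvement and $\frac12$-no-veto. The polynomial-time rule of [20] is local and satisfies $\frac12$-no-veto.

## 6 Noise models with correlations

A remaining option is to let a voter's local preferences be correlated. In this section, $\pi$ is any model that gives every acyclic CP-net positive probability. We call $\pi$ *neutral* if $\pi(\gamma\mathcal N|\gamma z)=\pi(\mathcal N|z)$ for every renaming $\gamma$ of the issues and of their values. This extends the inter-issue neutrality of [20].

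**Definition 5** *A noise model has* order $k$ *if, for all acyclic $\mathcal N=(f_1,\dots,f_p)$,*

$$\ln\pi(\mathcal N|z)=\phi(\mathcal N)+\sum_{|I|\le k}\psi_I\big(z,(f_i)_{i\in I}\big)$$

*for some functions $\phi$ and $\psi_I$, where $I$ ranges over sets of issues.*

Very weakly decomposable models have order one. Order one also permits arbitrary correlations within a table, and order $k$ permits arbitrary interactions among any $k$ tables.

**Theorem 7** *Let $\pi$ be a neutral noise model of order $k=k(p)$ whose MLE satisfies unanimity. If $k$ is constant, finding a winner is NP-hard. If $k=o(p)$, no polynomial-time algorithm finds a winner unless the Exponential Time Hypothesis fails. Both statements hold for votes of in-degree one.*

At order $p$ there are tractable, unanimous examples. Plurality over tops is the MLE when $\pi(\mathcal N|z)$ is proportional to $2$ if $top(\mathcal N)=z$ and to $1$ otherwise. Issue-wise majority over tops is the MLE when it is proportional to $e^{\langle top(\mathcal N),z\rangle}$. The former rule has the first of the following two properties, and the latter has the second.

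- *Pareto efficiency:* there is no winner to which all voters object on a common issue.
- *Majority on isolated issues:* if an issue has no parents and no children in any vote, and a strict majority prefers one of its values, then every winner has that value.

**Theorem 8** *Let $\pi$ be any neutral noise model whose MLE has both properties. Then finding a winner is NP-hard, even when each vote has a single dependency.*

The two properties are compatible. Weight each objection on issue $i$ by one plus the total weight of the children of $i$ in $\mathcal N$, and let $\pi(\mathcal N|z)$ decay exponentially in the total weight of the objections to $z$. Flipping an issue on which a voter objects always lowers her total, and isolated issues have weight one.

## 7 Conclusion

Unless P = NP, no very weakly decomposable noise model yields a tractable, unanimous rule that extends majority voting. The only features of maximum likelihood responsible for this are locality and positive involvement. Given these, the exponent of the veto power that tractability requires is exactly $-1$, and the same conflict appears unconditionally in elicitation. For neutral models, correlations of sublinear order do not remove the difficulty.

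Three questions remain. We have not determined the computational complexity when $\varepsilon p$ is unbounded but $p^{o(1)}$. A factor $\log(1/\varepsilon)$ separates the exponents in Theorems 3 and 5. Finally, we do not know what should replace neutrality in Section 6.

## The appendix: proofs

**Proof of Proposition 1:** The likelihood $\pi(P|z)$ is a product, over the edges of the hypercube, of factors $q^{n_+}(1-q)^{n_-}$. Here $q$ depends only on the edge and on $z$, and $n_\pm$ count the voters on each side of the edge. These counts are determined by $|P|$ and the tallies, so $MLE_\pi$ is local.

Let $top(\mathcal N)=z$ and $z'\ne z$. Unanimity for one voter gives $\pi(\mathcal N|z)>\pi(\mathcal N|z')\ge0$. Multiplying by this inequality preserves both $\pi(P|z)\ge\pi(P|z')$ and $\pi(P|z)>\pi(P|z')$. This gives the two clauses of positive involvement. □

**Proof of Lemma 1:** Let $P$ be the ring profile and let $u$ be $A$-stable. Define $x\in\mathcal X$ by $x_i=u_\alpha$ for every issue $i$ with label $\alpha$. Suppose that $y\in c(P)$ and that every $y^\ell$ is $B$-ambiguous.

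From (1) and $\varepsilon\le\frac12$ we get $B>A$. An $A$-stable word is therefore not $B$-ambiguous, so $y^\ell\ne x^\ell$ for every $\ell$. Ambiguity also gives $M\ge2B\ge A+B$. Let $M'=2M-A-B\ge M$.

**Claim 1** *For each issue $i$, in layer $\ell$, there are tables $g_{i,1},\dots,g_{i,M}$ and $h_{i,1},\dots,h_{i,M'}$ that depend only on $z^{\ell-1}$, such that $g_{i,t}(y)=y_i$ and $h_{i,t}(x)=x_i$ for all $t$, and*

$$\sum_{t\le M}(f_{i,t}+g_{i,t})=\sum_{t\le M'}h_{i,t}+(B-A)x_i\tag{2}$$

*as functions on $\mathcal X$.*

**Proof of Claim 1:** We omit the subscript $i$ on tables. Choose an issue $j$ at which the words $x^{\ell-1}$ and $y^{\ell-1}$ differ. A function of $z_j$ alone is determined by its values at $x$ and $y$, and these values can be prescribed freely.

By stability, there is a set $I_x\subseteq\{1,\dots,M\}$ of size exactly $A$ that contains every $t$ with $f_t(x)\ne x_i$. By ambiguity, at least $B$ indices $t$ satisfy $f_t(y)\ne y_i$. Let $I_y$ consist of exactly $B$ such indices if $x_i\ne y_i$, and of exactly $A$ such indices if $x_i=y_i$.

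Define tables $e$ and $f'_1,\dots,f'_M$, each depending on $z_j$ alone, by

$$e(x)=x_i,\qquad e(y)=y_i,$$
$$f'_t(x)\ne x_i\iff t\in I_x,\qquad f'_t(y)\ne y_i\iff t\in I_y.$$

Then

$$\sum_{t\le M}f'_t=(M-A-B)\,e+(B-A)x_i.\tag{3}$$

Indeed, at $x$ both sides equal $(M-2A)x_i$. At $y$ both sides equal $(M-2B)y_i$ if $x_i\ne y_i$, and $(M-2A)y_i$ otherwise.

For $t\le M$, let $J_t$ consist of $j$ and the issues on which $f_t$ depends. No alternative agrees with both $x$ and $y$ on $J_t$, so we may define

$$\big(g_t(z),h_t(z)\big)=\begin{cases}\big(f'_t(x)+x_i-f_t(x),\ x_i\big)&\text{if $z$ agrees with $x$ on $J_t$,}\\ \big(y_i,\ f_t(y)+y_i-f'_t(y)\big)&\text{if $z$ agrees with $y$ on $J_t$,}\\ \big(f'_t(z),\ f_t(z)\big)&\text{otherwise.}\end{cases}$$

We check that these values lie in $\{-1,1\}$.

- In the first case, either $f_t(x)=x_i$, or $t\in I_x$ and so $f'_t(x)=f_t(x)$.
- In the second case, either $f'_t(y)=y_i$, or $t\in I_y$ and so $f_t(y)=f'_t(y)$.

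By construction, $g_t(y)=y_i$ and $h_t(x)=x_i$, and $f_t+g_t=f'_t+h_t$ everywhere. Let the remaining $M-A-B$ tables $h_t$ all equal $e$. Summing over $t\le M$ and applying (3) gives (2). **(End of proof of Claim 1.)** □

We now define three profiles.

- $G$ has a voter for each layer $r$ and each $t\le M$. Her table for issue $i$ is the constant $y_i$ if $i$ is in layer $r$, and is $g_{i,t}$ otherwise.
- $H$ has a voter for each layer $r$ and each $t\le M'$. Her table for issue $i$ is the constant $x_i$ if $i$ is in layer $r$, and is $h_{i,t}$ otherwise.
- $S$ is the separable profile
$$S=M\,\mathcal S_{\mathbf 1}+M\,\mathcal S_y+(L-1)A\,\mathcal S_{-x}+\big((L-1)B-M'\big)\,\mathcal S_x.$$

The votes in $G$ and $H$ are acyclic, as in the ring profile. No vote in $G$ objects to $y$, so each has top $y$. Likewise, each vote in $H$ has top $x$.

The four multiplicities in $S$ sum to $L(A+B)$. By (1), the first three sum to at most $2M+LA<\varepsilon L(A+B)$. The fourth is therefore positive, so $S$ is a valid profile, and $\varepsilon$-no-veto gives $c(S)=\{x\}$. Adding votes one at a time, positive involvement gives

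$$c(S+H)=\{x\}\qquad\text{and}\qquad y\in c(P+G).$$

Both of these profiles have $2LM$ voters. Their tallies are

$$F_i^{P+G}=M+My_i+(L-1)\sum_{t\le M}(f_{i,t}+g_{i,t}),$$

$$F_i^{S+H}=M+My_i+(L-1)(B-A)x_i+(L-1)\sum_{t\le M'}h_{i,t},$$

which are equal by (2). Locality now gives $y=x$, a contradiction. **(End of proof of Lemma 1.)** □

**Proof of Theorem 1:** We reduce from the following NP-complete problem [10]. Given a family $E$ of three-element subsets of $\{1,\dots,m\}$, decide whether there is a *proper coloring* $\xi\in\{-1,1\}^m$, that is, one that is constant on no member of $E$. We encode a coloring by its pairwise products, an encoding familiar from probabilistically checkable proofs [3].

Let $W=\{1,\dots,m\}^2$. The tests for the coordinate $(a,b)$ are:

1. $v_{ai}v_{ib}$, for each $i\le m$;
2. $v_{ai}v_{ij}v_{jb}$, for all $i,j\le m$;
3. $-v_{ab}\min(v_{ij},v_{ik})$, for each $\{i,j,k\}\in E$ with $i<j<k$.

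There are $M=m+m^2+|E|$ tests, and each reads at most three coordinates. If $\xi$ is proper, then every test for $(a,b)$ takes the value $\xi_a\xi_b$ on the word $u_{ij}=\xi_i\xi_j$. This word is therefore $0$-stable.

**Claim 2** *If $v$ is not $1$-ambiguous, then some row of $v$ is a proper coloring.*

**Proof of Claim 2:** For some $(a,b)$, all tests take a common value $\theta$. Let $\xi_i=v_{ai}$. The tests of type 1 give $v_{ib}=\theta\xi_i$ for all $i$. Those of type 2 then give $v_{ij}=\xi_i\xi_j$ for all $i,j$. In particular $v_{aa}=1$, so $\theta=v_{aa}v_{ab}=v_{ab}$. The tests of type 3 now give $\min(\xi_i\xi_j,\xi_i\xi_k)=-1$ for each member $\{i,j,k\}$ of $E$. Thus $\xi$ is proper. □

Take $L=(2Mm^2)^{\lceil1/\delta\rceil}+1$ and $p=Lm^2$. We may assume that the instance is large enough for the no-veto hypothesis to hold at $p$. Since $p^\delta>2Mm^2$, we have $2M/L<p^{\delta-1}$, which is (1) with $A=0$ and $B=1$.

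The ring profile has in-degree at most three and can be built in polynomial time. Let $y$ be any winner. If a proper coloring exists, then by Lemma 1 and Claim 2 some row of some $y^\ell$ is one. Checking all these rows decides the instance. □

**Proof of Theorem 2:** Let $(V,E)$ be a multigraph with $E\ne\emptyset$, let $e^+$ and $e^-$ be the endpoints of each edge $e$, and let $A$ be the minimum number of monochromatic edges. Take $W=V\times E$. The coordinate $(a,b)$ has $M=2|E|$ tests, namely

$$v_{ae}\,v_{e^+b}\qquad\text{and}\qquad-v_{ae}\,v_{e^-b}\qquad(e\in E).$$

Each test reads at most two coordinates.

For an optimal coloring $\xi$, let $u_{ab}=\xi_a\xi_{b^+}$. On $u$, the first test for $e$ equals $u_{ab}$, and the second equals $-\xi_{e^+}\xi_{e^-}u_{ab}$. Hence $u$ is $A$-stable.

Now let $v$ be any word, and regard its column $b$ as a coloring of $V$. For each edge that is monochromatic under this coloring, the two corresponding tests for $(a,b)$ have opposite values. So if $v$ is not $B$-ambiguous, some column of $v$ has fewer than $B$ monochromatic edges.

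Take $L=\lfloor2M/\varepsilon\rfloor+1$ and $p=L|W|$. The ring profile does not depend on $A$ or $B$. Since $2M/L<\varepsilon$, condition (1) holds whenever $\varepsilon(A+B)\ge A+\varepsilon$. This is true for $B=\lfloor A/\varepsilon\rfloor+1$, as one sees by treating $A=0$ and $A\ge1$ separately. When $\varepsilon=\frac12$, it is also true for $B=A+1$.

By Lemma 1, the best column among the layers of any winner has at most $A/\varepsilon$ monochromatic edges, and exactly $A$ when $\varepsilon=\frac12$. □

**Proof of Theorem 3:** Let $L=\lfloor6/\varepsilon\rfloor+1\le7/\varepsilon$, and let $W$ have size $w=\lfloor p/L\rfloor$. Suppose that Alice and Bob hold subsets $U_1$ and $U_2$ of $\{-1,1\}^W$. Deciding with probability $2/3$ whether these intersect requires $\Omega(2^w)$ bits [13].

Let $\eta_s(v)$ be $1$ if $v\in U_s$ and $-1$ otherwise. Give each $\alpha\in W$ the three tests

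$$v_\alpha\eta_1(v),\qquad v_\alpha\eta_2(v),\qquad v_\alpha.$$

A word in $U_1\cap U_2$ is $0$-stable, and every other word is $1$-ambiguous. Condition (1) holds with $M=3$, $A=0$, and $B=1$. By Lemma 1, for any winner $y$ of the ring profile, the sets intersect if and only if some $y^\ell$ lies in both.

Alice can simulate the voters who use the first or third test, and Bob those who use the second. Once $y$ is known, Alice reports which words $y^\ell$ lie in $U_1$, and Bob announces the answer. This takes $L+1$ further bits. The voting protocol therefore uses $\Omega(2^w)-L-1$ bits, and $w>\varepsilon p/7-1$. □

**Proof of Theorem 4:** Given $z$, orient each edge incident to $z$ toward $z$ with probability $q_z$, and orient all other edges uniformly, all independently. Let $q_{\mathbf 1}=2/3$, and let $q_z=1-4^{-p}$ for $z\ne\mathbf 1$.

Write $n=|P|$ and $T(z)=\sum_iobj_i(P,z)$. Up to a common factor, the likelihood of $z$ is $\Lambda(z)=q_z^{np-T(z)}(1-q_z)^{T(z)}$. Hence

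$$3^{-np}\le\Lambda(\mathbf 1)\le(2/3)^{np},$$
$$(15/16)^{np}\,4^{-pT(z)}\le\Lambda(z)\le4^{-pT(z)}\qquad(z\ne\mathbf 1).$$

Since $4^{9/10}>3$ and $\frac{15}{16}4^{-1/5}>\frac23$, every $z\ne\mathbf 1$ satisfies the following.

- If $T(z)>9n/10$, then $\Lambda(z)<\Lambda(\mathbf 1)$.
- If $T(z)<n/5$, then $\Lambda(z)>\Lambda(\mathbf 1)$.

Consequently, $x$ is the unique winner whenever $T(x)<n/5$ and $T(z)>9n/10$ for all $z\ne x$. These inequalities hold when all votes have top $x$. They also hold when fewer than $n/(5p)$ votes differ from $\mathcal S_x$, because $p\ge2$. This proves both axioms.

An alternative that is nobody's top has $T(z)\ge n$. Every winner is therefore $\mathbf 1$ or the top of some vote, and it suffices to compare at most $n+1$ rational numbers of polynomial length. □

**Proof of Theorem 5:** Let the cost of $z\ne\mathbf 1$ be $\max_iobj_i(P,z)$, and let the cost of $\mathbf 1$ be $2\varepsilon\max_iobj_i(P,\mathbf 1)$. Select the alternatives of least cost. By Example 1, this correspondence is local and satisfies positive involvement. A common top is the only alternative of cost zero, which gives unanimity.

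Let $n=|P|$. If fewer than $\varepsilon n$ votes differ from $\mathcal S_x$, then $x$ costs less than $\varepsilon n$. Every other alternative costs more than $2\varepsilon(1-\varepsilon)n\ge\varepsilon n$. This proves $\varepsilon$-no-veto.

The cost of $\mathbf 1$ is at most $2\varepsilon n$. Any other winner thus receives at most $2\varepsilon np$ objections in total, so some voter objects to it on at most $2\varepsilon p$ issues. Each voter has exactly $K$ such alternatives and can list them, one for each set of objections. It remains to evaluate $\mathbf 1$ and the at most $nK$ listed alternatives. In a protocol, the voters broadcast their lists and then their objections to these alternatives. □

**Proof of Theorem 6:** Let $w_i=2^{p(p-i)}$. Given $z$, orient the edge at $z$ in direction $i$ toward $z$ with odds $2^{w_i}:1$, and orient all edges not incident to $z$ uniformly, all independently. The MLE minimizes $\sum_iw_i\,obj_i(P,z)$. It therefore satisfies unanimity, and it is issue-by-issue majority on separable profiles.

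If $|P|\ge2^p$, exhaustive search takes polynomial time. Otherwise the numbers $obj_i(P,z)$ are the base-$2^p$ digits of the objective, and we must maximize

$$\big(z_1F^P_1(z),\dots,z_pF^P_p(z)\big)$$

lexicographically. For in-degree at most one, each $F_i^P$ is affine. Multiply its constant term by a new sign variable $z_0$. All the objectives are then invariant under negating every variable, so we may let $z_0$ vary and normalize it to $1$ at the end.

We maintain a partition of $\{0,\dots,p\}$ and signs $\kappa_j$ with the following property. The assignments that are optimal so far are exactly those with $z_j=\kappa_j\zeta_C$ for $j\in C$, where each class $C$ has a free sign $\zeta_C$. Initially the classes are singletons.

At step $i$, with $i$ in class $C$, substitution turns the objective into $\zeta_C\sum_Da_D\zeta_D$ for computable integers $a_D$. This is maximal exactly when $\zeta_D=\mathrm{sign}(a_D)\zeta_C$ for every $D\ne C$ with $a_D\ne0$. Merging these classes into $C$, with the corresponding signs, restores the property. After $p$ steps we have a description of all the winners. □

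**Proof of Theorem 7:** We may assume that $k<p$. Write $\chi_S(z)=\prod_{i\in S}z_i$, and write $tz$ for the coordinatewise product of $t,z\in\mathcal X$. For $t\in\mathcal X$, let $\beta_1=t_1$ and $\beta_i=t_{i-1}t_i$ for $i\ge2$. Let $\mathcal N^t$ be the vote with $f_1=\beta_1$ and $f_i(z)=\beta_iz_{i-1}$. Its top is $t$. Expand

$$\sigma(z)=\ln\pi(\mathcal N^{\mathbf 1}|z)=\sum_S\hat\sigma(S)\chi_S(z).$$

By neutrality, $\ln\pi(\mathcal N^t|z)=\sigma(tz)$.

**Claim 3** *We have $\hat\sigma(S)=0$ whenever $|S|>2k$, and $\hat\sigma(S^*)\ne0$ for some $S^*$ with $|S^*|\ge2$.*

**Proof of Claim 3:** The change of variables $t\mapsto\beta$ is invertible, with $t_i=\beta_1\cdots\beta_i$. It induces a bijection $S\mapsto S'$ such that $\chi_S(t)=\chi_{S'}(\beta)$, and $|S|\le2|S'|$.

The $i$th table of $\mathcal N^t$ is determined by $\beta_i$. By Definition 5, for each fixed $z$ the difference

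$$\sigma(tz)-\sigma(t)=\sum_S\hat\sigma(S)\big(\chi_S(z)-1\big)\chi_{S'}(\beta)$$

has degree at most $k$ in $\beta$, since the term $\phi$ cancels. If $S\ne\emptyset$ and $\hat\sigma(S)\ne0$, choosing $z$ with $\chi_S(z)=-1$ shows that $|S'|\le k$. This gives the first assertion. It also gives $\hat\sigma(\{p\})=0$, because $\{p\}'=\{1,\dots,p\}$.

By unanimity, $\sigma$ has a unique maximum, so it depends on $z_p$. Thus $\hat\sigma(S^*)\ne0$ for some $S^*$ containing $p$, and $S^*\ne\{p\}$. □

We isolate this monomial using a standard sample space with limited independence (cf. [1]). Let $d$ be least such that $2^d>\sum_{j<4k}\binom pj$. Choose $a_1,\dots,a_p\in\mathbb F_2^d$ greedily, each different from every sum of fewer than $4k$ of its predecessors. For $\omega\in\mathbb F_2^d$, let $t(\omega)_i=(-1)^{\langle a_i,\omega\rangle}$. Then $\sum_\omega\chi_R(t(\omega))=0$ whenever $0<|R|\le4k$.

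Let $Q$ contain the vote $\mathcal N^{t(\omega)}$ for each $\omega$ with $\chi_{S^*}(t(\omega))=1$. By Claim 3,

$$\ln\pi(Q|z)=\sum_\omega\frac{1+\chi_{S^*}(t(\omega))}2\,\sigma\big(t(\omega)z\big)=2^{d-1}\big(\hat\sigma(\emptyset)+\hat\sigma(S^*)\chi_{S^*}(z)\big).$$

Let $r=|S^*|$ and $\lambda=2^{d-1}|\hat\sigma(S^*)|$. By renaming issues and values in $Q$, we obtain a profile with log-likelihood $\pm\lambda\chi_S(z)$ plus a constant, for any $r$-element set $S$ and either sign. This requires knowing only $S^*$ and the sign of $\hat\sigma(S^*)$.

Let $(V,E)$ be a MAX-CUT instance with $m$ vertices, and let $p\ge m+2k+1$. Choose disjoint sets of issues $V$, $\{1,2,3\}$, and $R$, with $|R|=r-2$. Let $K=|E|+1$. A union of renamed copies of $Q$ has as its winners the maximizers of

$$\chi_R(z)\Big(K(z_1z_2+z_1z_3+z_2z_3)-\sum_{\{a,b\}\in E}z_az_b\Big).$$

When $\chi_R(z)=-1$, this is at most $K+|E|$. When $\chi_R(z)=1$, its maximum is at least $3K-|E|$, which is larger. Every winner thus has $\chi_R(z)=1$ and restricts to a maximum cut on $V$.

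We try every possible $S^*$ and both signs, and keep the best cut found. The running time is polynomial in $\sum_{j\le4k}\binom pj$. For constant $k$, this proves NP-hardness.

If $k=o(p)$, fix a small $\kappa>0$, take $p=2m$, and use $\lfloor\kappa p\rfloor$ as the order, which is valid for large $m$. A polynomial-time algorithm for finding a winner then solves MAX-CUT in time $2^{O(\kappa\log(1/\kappa))m}$, with $\kappa$ arbitrarily small. The Exponential Time Hypothesis excludes this, by the sparsification lemma [12] and the standard linear-size reduction from 3-SAT to MAX-CUT. **(End of proof of Theorem 7.)** □

**Proof of Theorem 8:** Write $s_P(z)=\ln\pi(P|z)$, and fix issues $a\ne b$. Let $Q$ consist of two votes, both with $f_b(z)=z_a$. All other tables are the constant $1$ in the first vote and the constant $-1$ in the second.

We first show that $s_Q$ depends only on $z_a$ and $z_b$. Let $z$ and $z'$ differ only on an issue $j\notin\{a,b\}$, and let $R=\mathcal S_z+\mathcal S_{z'}$. By majority on isolated issues, the winners of $R$ lie in $\{z,z'\}$. By neutrality, $s_R(z)=s_R(z')$.

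Given $K\ge1$, take $K'$ so large that the winners of $KQ+K'R+\mathcal S_z$ also lie in $\{z,z'\}$. In this profile, issue $j$ is isolated and a strict majority prefers $z_j$. Hence $z$ is the unique winner, and

$$K\big(s_Q(z)-s_Q(z')\big)+s_{\mathcal S_z}(z)-s_{\mathcal S_z}(z')>0.$$

Letting $K\to\infty$ gives $s_Q(z)\ge s_Q(z')$. Exchanging $z$ and $z'$ gives equality.

The profile $Q$ is invariant under exchanging the two values of every issue, so $s_Q(-z)=s_Q(z)$. Therefore $s_Q(z)=\mu+\lambda z_az_b$ for some constants $\mu$ and $\lambda$. Both voters object on issue $b$ whenever $z_a\ne z_b$, so Pareto efficiency forces $\lambda>0$.

Given a graph on the set of issues, include for each edge $\{i,j\}$ a renamed copy of $Q$ with log-likelihood $\mu-\lambda z_iz_j$. The winners of the resulting profile are exactly the maximum cuts of the graph. □
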